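# A Ceiling on the Pseudo-Likelihood Frailty Estimator: Rare-Disease Examples in the Marginalized Illness-Death Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gorfine et al. (2019) fit a marginalized gamma-frailty illness-death model by alternating between Breslow-type estimators and a pseudo-likelihood, and state that the result is consistent. We construct identifiable models in which their likelihood is correct and their regularity assumptions hold, but the result is inconsistent. The models describe a rare disease with small fatality during follow-up, which can occur only after the cumulative death hazard has reached a level $m$. Without covariates, and up to an error of the order of the fatality, the procedure started near independence estimates the smaller of the true frailty variance and the positive root of $m\theta(1+\theta)=1$. The one exception is the transition point, where the estimating equation has no root with probability tending to one half. We also prove an information lower bound for these models. The estimator nearly attains it at a fixed distance below the ceiling, but its efficiency tends to zero as the transition is approached. With small covariate effects and no delayed entry, the estimated effect on death after diagnosis can have the wrong sign. Simple modifications restore consistency in our models.

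*Keywords:* Delayed entry; Frailty; Inconsistency; Information bound; Semi-competing risks.

## 1 Introduction

Population biobanks enrol adults and follow them for diagnosis and death. Nobody enters the UK Biobank (UKB) before age 40, so earlier mortality has to be taken from a life table. For a given disease, few participants are diagnosed and fewer die after diagnosis. Gorfine, Keret, Ben Arie, Zucker and Hsu (2019), referred to below as GKBZH, analysed such data with a shared gamma frailty of variance $\theta$ and a marginal parametrization of the hazards.

Their estimator is the limit of an iteration. One step estimates the baseline hazards at the current parameters. The other maximizes the likelihood with those hazards held fixed. Their Theorem 1 asserts consistency and asymptotic normality when there is no delayed entry. We ask how much a different estimator could gain.

The model builds on the illness-death model of Xu et al. (2010) and the marginal parametrization of Glidden and Self (1999); see Gorfine and Zucker (2023) for a review. The iteration comes from Gorfine et al. (2006), whose simulations for clustered data showed almost no loss against maximum likelihood. Zucker et al. (2008) proved, through the theorem of Foutz (1977), that the estimating equation has a consistent root. They assumed an invertible Jacobian, a condition that the preprint of Gorfine et al. (2006, Section 7.1) regarded as intractable to prove in general. GKBZH follow the same argument, which does not say which root the iteration finds. Later biobank methods, such as those of Keret and Gorfine (2023) and Zucker and Gorfine (2026), concern the use of prevalent cases.

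Failures of related methods are known in other models. Wellner et al. (2004) showed that a pseudo-likelihood for panel counts can be badly inefficient. The closest work is on dynamic games. There, Pesendorfer and Schmidt-Dengler (2010) gave an iterated pseudo-likelihood with the wrong limit, Kasahara and Shimotsu (2012) studied local stability of the iteration, and Aguirregabiria and Marcoux (2021) studied its behaviour near the stability threshold. We take from these papers the idea of examining the limiting iteration map. We know of no earlier example of this kind for the frailty estimators above.

Our examples concern a rare disease that can occur only after the cumulative death hazard has reached $m$. They are governed by

$$\theta^*(m)=\tfrac12\left\{(1+4/m)^{1/2}-1\right\},\tag{1}$$

the positive root of $m\theta(1+\theta)=1$. When the fatality of the disease during follow-up is small enough, we prove the following.

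(i) Without covariates, the estimator is consistent exactly when $m$ is below a threshold. Beyond it the estimator converges to approximately $\theta^*(m)$, which does not depend on the true frailty variance.

(ii) In the same models, at a fixed distance below the threshold, no regular estimator does appreciably better. As the threshold is approached, the possible gain is unbounded.

(iii) With centred covariates, small effects and no delayed entry, the inconsistency persists and can reverse the sign of a regression coefficient.

Section 2 sets out the procedure and the examples. Section 3 treats the model without covariates and Section 4 adds covariates. Section 5 relates the results to the analyses in GKBZH, and Section 6 is a discussion. The proofs are in the Supplementary Material.

## 2 Methods: the model, the procedure and the examples

### 2.1 Models

States 1, 2 and 3 are healthy, diseased and dead. The ages at diagnosis and death are $T_1$ and $T_2$. The frailty $\omega$ is gamma with mean 1 and variance $\theta$, independent of the covariates $Z$. The parameters are $\mu=(\gamma,\theta)$, with $\gamma=(\gamma_{12},\gamma_{13},\gamma_{23})$, and the cumulative baseline hazards $H_0=(H_{012},H_{013},H_{023})$. A superscript $o$ marks true values, and $h$ denotes the derivative of $H$. Put $H_{jk}(t|z)=H_{0jk}(t)e^{z^T\gamma_{jk}}$, $H_{1\cdot}=H_{12}+H_{13}$, and

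$$\rho=\rho(\theta)=\frac{\theta}{1+\theta},\qquad g_1(t|z)=e^{\theta H_{1\cdot}(t|z)},\qquad g_2(t|z)=e^{\rho H_{23}(t|z)}.$$

Given $(Z,\omega)$, the hazards of GKBZH (Section 2.1) are $\omega h_{1k}g_1$ for $k=2,3$, and $\omega h_{23}g_2/(1+\theta)$. After $\omega$ is integrated out, the hazards from state 1 are $h_{1k}(t|z)$. The hazard of death at age $t$ after diagnosis at age $s$ is $\lambda(t|s,z)=h_{023}(t)\,r(s,t,z)$, where

$$r(s,t,z)=\frac{e^{z^T\gamma_{23}}g_2(t|z)}{D(s,t,z)},\qquad D(s,t,z)=g_1(s|z)+g_2(t|z)-g_2(s|z).\tag{2}$$

GKBZH describe this last hazard as free of $s$, which by (2) holds only in special cases. Their likelihood, baseline estimators and simulated data all come from the conditional hazards, so we take those as the definition of the model.

### 2.2 Estimation procedure

A subject is recruited at age $R$ and censored at age $C$. Let $V$ be the age at the first of diagnosis, death and censoring, with indicators $\delta_1$ for diagnosis and $\delta_2$ for death. For a diagnosed subject, $W$ is the age at death or censoring, and $\delta_3$ indicates death after diagnosis. Apart from terms free of $\mu$, the log-likelihood of GKBZH (Sections 2.2 and 3.2) for one subject is

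$$\begin{aligned}\ell(\mu,H_0)={}&I(R<V)\{\delta_1Z^T\gamma_{12}+\delta_2Z^T\gamma_{13}-H_{1\cdot}(V|Z)+H_{1\cdot}(R|Z)\}\\&+\delta_3\log r(V,W,Z)-\frac{\delta_1}{\rho}\log\frac{D(V,W,Z)}{D(V,V\vee R,Z)}.\end{aligned}\tag{3}$$

Let $\mathbb P_n$ denote the sample average. Let $N_{jk}$ count the $j\to k$ transitions after recruitment, and write $\bar N_{jk}=\mathbb P_nN_{jk}$. The at-risk indicators are $Y_1(t)=I(R<t\le V)$ and $Y_2(t)=\delta_1I(R\vee V<t\le W)$. For given $\mu$, the baseline estimator $\widehat H_0(\cdot;\mu)$ is defined recursively by

$$d\widehat H_{0jk}=\frac{d\bar N_{jk}}{\widehat S_{jk}},\qquad \widehat S_{1k}(t)=\mathbb P_nY_1(t)e^{Z^T\gamma_{1k}},\qquad \widehat S_{23}(t)=\mathbb P_nY_2(t)\,r(V,t-,Z;\mu,\widehat H_0).\tag{4}$$

The parameter set is $\mathcal M=\Gamma\times[\theta_L,\theta_U]$, where $\Gamma$ is a closed ball around 0 and $\theta_L>0$. Define

$$Q_n(\mu^+,\mu)=\mathbb P_n\ell\{\mu^+,\widehat H_0(\cdot;\mu)\},\qquad \Phi_n(\mu)=\arg\max_{\mu^+\in\mathcal M}Q_n(\mu^+,\mu).\tag{5}$$

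The pseudo-score $U_n(\mu)$ is the gradient of $Q_n$ in $\mu^+$ at $\mu^+=\mu$.

The procedure starts from three separate Cox fits and a value $\theta^{(0)}$ near independence. It then applies $\Phi_n$ repeatedly, and $\widehat\mu$ is the limit. Replacing $\mathbb P_n$ by expectation defines $S_{jk}$, $H_0(\cdot;\mu)$, $Q$, $\Phi$ and $U$.

GKBZH evaluate the conditional cumulative hazards by Riemann sums, whereas (3) and (4) use closed forms. Section S1 shows that this does not affect our results.

### 2.3 Data and assumptions

Fix ages $0<c_L<c_1<\tau$. In the population, $(R,C)$ is independent of all other variables, $R<C\le\tau$, and $G(t)=\Pr(R<t\le C)$ is bounded away from zero on $(c_L,\tau]$. We observe $n$ independent subjects sampled given $T_2>R$, under one of two designs.

- **Design I (no delayed entry).** $R=0$. Covariates, if present, are bounded, with mean zero and nonsingular covariance $\Sigma$.
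- **Design II (delayed entry).** $R\ge c_L$ and there are no covariates. On $[0,c_L]$, $\widehat H_{013}$ is taken from an exact life table.

Fix bounded functions $a_2,a_3$ that are positive on $(c_L,\tau]$ and zero before. Fix a bounded function $b$ that is positive on $(c_1,\tau]$ and zero before. Put $a(t)=\int_0^t(a_2+a_3)$ and $B(t)=\int_0^tb$. For $m,\varepsilon>0$, the true baseline hazards are

$$h^o_{012}=\varepsilon^2a_2,\qquad h^o_{013}=\frac{m}{c_L}I(t\le c_L)+\varepsilon^2a_3,\qquad H^o_{023}=\frac1{\rho^o}\log\left(1+\varepsilon\rho^oe^{m\theta^o}B\right).\tag{6}$$

Without covariate effects, (2) becomes

$$\lambda^o(t|s)=\frac{\varepsilon b(t)}{\exp\{\varepsilon^2\theta^oa(s)\}+\varepsilon\rho^o\{B(t)-B(s)\}}.\tag{7}$$

Thus the probability of disease is of order $\varepsilon^2$, and its fatality by age $\tau$ is of order $\varepsilon$. In Design II the law of the data does not depend on $m$. This reflects the closure of the gamma family under survival (Hougaard, 1984).

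We fix $\theta^o$ and let $m$ range over $[m_L,m_U]$, where

$$\theta_L\le\theta^{(0)}<\theta^*(m_U)<\theta^o<\theta_U<\theta^*(m_L).\tag{8}$$

The value $m^*=1/\{\theta^o(1+\theta^o)\}$ is then interior to $[m_L,m_U]$. All limits in $n$ are taken with $\varepsilon$ fixed.

Write $p=\Pr(\delta_3=1)$, which is of exact order $\varepsilon^3$, and let $E_*$ be expectation given $\delta_3=1$. Let $v=E\operatorname{Var}\{B(V)|W\}$, computed under the density proportional to $a_2(s)b(t)G(t)I(s<t)$ for $(V,W)$. Given $W$, the variable $B(V)$ can be either zero or positive, so $v>0$.

These models are identifiable, with the convention $H_{023}(c_L)=0$. The data, with the life table in Design II, determine $H_{12}$ and $H_{13}$. For $s_1,s_2\in(c_L,c_1)$, the ratio $\lambda(t|s_1,z)/\lambda(t|s_2,z)$ tends to $g_1(s_2|z)/g_1(s_1|z)$ as $t\downarrow c_1$, and this determines $\theta$. Survival after diagnosis equals $\{D(s,t,z)/g_1(s|z)\}^{-1/\rho}$, which then determines $H_{23}$.

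Assumptions 1–8 of GKBZH (their Section S5) hold in Design I by construction. They require independent sampling and censoring, positive probabilities of disease and of being at risk at $\tau$, bounded covariates and hazards, an interior true parameter, and a regular frailty density. Their Assumption 9 requires the Jacobian of $U_n$ at $\mu^o$ to be invertible with probability tending to one. It is verified below.

**Lemma 1.** *In either design, $H_0(\cdot;\mu)$ exists, is unique and is smooth in $\mu$. The differences $\widehat H_0(t;\mu)-H_0(t;\mu)$ and $Q_n-Q$, together with their parameter derivatives up to order three, are $O_p(n^{-1/2})$ uniformly in all arguments.*

## 3 Results: no covariates, with or without delayed entry

### 3.1 The pseudo-score

Here $\mu=\theta$. Define

$$\kappa(\theta,m)=\frac1{(1+\theta)^2}-m\rho=\frac{1-m\theta(1+\theta)}{(1+\theta)^2}.$$

**Lemma 2.** *For all sufficiently small $\varepsilon$, uniformly over $\theta^+,\theta\in[\theta_L,\theta_U]$ and $m\in[m_L,m_U]$,*

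$$\frac{\partial^2Q}{\partial(\theta^{+})^2}<0<\frac{\partial^2Q}{\partial\theta^+\partial\theta},\tag{9}$$

$$U(\theta)=p\varepsilon^2v\,(\rho^o-\rho)\,\kappa_\varepsilon(\theta,m),\tag{10}$$

*where $\kappa_\varepsilon$ is smooth, and $\kappa_\varepsilon-\kappa$ and its first derivatives in $(\theta,m)$ are $O(\varepsilon)$.*

**Lemma 3.** *$\sqrt n\,U_n(\theta^o)$ converges in law to $N(0,\Omega)$, where $\Omega=p\varepsilon^2\{v\kappa(\theta^o,m)^2+O(\varepsilon)\}$. For fixed $\varepsilon$, $\Omega$ is bounded away from zero over $m\in[m_L,m_U]$.*

The factor $\kappa$ has a simple origin. The information about $\theta$ lies in how mortality after diagnosis depends on the age $s$ at diagnosis. To first order, $\log r$ depends on $s$ through $\rho e^{-m\theta}H_{023}(s)$. Refitting the baseline multiplies $H_{023}$ by $e^{m\theta}$, so the fitted dependence is proportional to $\rho$ and increases with $\theta$. The maximization step holds $H_{023}$ fixed, so it sees the coefficient $\rho e^{-m\theta}$, which peaks at $\theta^*(m)$. Beyond that point it responds to evidence of stronger dependence by lowering $\theta$.

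### 3.2 The ceiling

**Theorem 1.** *Consider (6) and (8) without covariates, in either design. For every sufficiently small $\varepsilon$ there is a threshold $m_\varepsilon=m^*+O(\varepsilon)$ with the following properties. For each $m\in[m_L,m_U]$, with probability tending to one, the iterates from $\theta^{(0)}$ increase to a limit $\widehat\theta$.*

*(a) If $m<m_\varepsilon$, then $\widehat\theta=\theta^o+O_p(n^{-1/2})$.*

*(b) If $m>m_\varepsilon$, then Assumption 9 holds, but $\widehat\theta=\theta^\dagger+O_p(n^{-1/2})$, where*

$$\theta^\dagger<\theta^o,\qquad\theta^\dagger=\theta^*(m)+O(\varepsilon).$$

*With probability tending to one, $U_n$ has exactly one other zero, and that zero is consistent. Every starting value below it leads to $\widehat\theta$, and every starting value above it leads to $\theta_U$.*

*(c) If $m=m_\varepsilon$, then with probability tending to $1/2$, $U_n$ has no zero in $[\theta_L,\theta_U]$ and $\widehat\theta=\theta_U$. With probability tending to $1/2$ it has two zeros, each at a distance of exact order $n^{-1/4}$ from $\theta^o$.*

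Part (b), in Design I, contradicts Theorem 1 of GKBZH as a statement about the output of their procedure. Stopping early does not help, because all iterates lie below $\widehat\theta$. A data-dependent start does not give a consistent limit either, unless it is the consistent zero itself.

Part (c) shows that, without a nonsingular limiting Jacobian, even the existence of a consistent root fails. The fourth-root rate is familiar from other singular estimating equations (Sargan, 1983).

Table 1 gives some values of the ceiling.

*Table 1. The ceiling (1).*

| Probability of death before $c_L$ | 5% | 10% | 20% | 40% |
|---|---|---|---|---|
| $\theta^*(m)$ | 3.94 | 2.62 | 1.68 | 0.99 |

### 3.3 Variance and efficiency

Put $\sigma_0^2=(1+\theta^o)^4/(p\varepsilon^2v)$.

**Theorem 2.** *In the setting of Theorem 1, the following hold.*

*(a) Every regular estimator of $\theta$ in the semiparametric model has asymptotic variance at least $\sigma_0^2\{1-O(\varepsilon)\}$. This includes estimators that use the diagnosis ages of prevalent cases.*

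*(b) For $m<m_\varepsilon$, $\sqrt n(\widehat\theta-\theta^o)$ converges in law to $N(0,\sigma^2)$. For fixed $m<m^*$, $\sigma^2=\sigma_0^2\{1+O(\varepsilon)\}$. For fixed $\varepsilon$, there is $c_\varepsilon>0$ such that*

$$\sigma^2/\sigma_0^2\ \ge\ c_\varepsilon\,(m_\varepsilon-m)^{-2},\qquad m_L\le m<m_\varepsilon.$$

*(c) Keep the subjects under observation after $c_L$, and run the delayed-entry procedure with $m_L$ in place of the life-table value $m$. For every $m\in[m_L,m_U]$, the resulting estimator is consistent and asymptotically normal, with variance $\sigma_0^2\{1+O(\varepsilon)\}$.*

The bound in (a) is therefore sharp to first order in $\varepsilon$ throughout the family. In Design II with $m>m_\varepsilon$, the same data give a nearly efficient estimator with a false life table and an inconsistent one with the true life table.

### 3.4 Explicit conditions for instability

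The next result does not involve a small parameter or the form (6). It concerns the limiting map $\Phi$ only. All quantities are at their true values.

**Proposition 1.** *Suppose there are no covariates and $H_{013}(c_L)=m$. Let the baseline hazards be bounded, with $h_{012}$ and $h_{023}$ zero on $[0,c_L]$ and positive on $(c_L,\tau]$. Let $\pi$ be the probability of surviving to $\tau$ after diagnosis at $c_L$, and put $w=\pi^{-\rho}-1$. Assume that, for some $\beta>0$,*

$$\begin{gathered}(1+\theta)^2h_{1\cdot}(t)\le\beta\lambda(t|t)\ \text{ on }(c_L,\tau],\qquad(1+\beta)(1+w)<2,\\ m\theta(1+\theta)\ge1+\log(1+we^{m\theta}).\end{gathered}\tag{11}$$

*Then the true value of $\theta$ is a fixed point of $\Phi$ at which the derivative of $\Phi$ exceeds 1.*

For example, take $\theta=2$ and $m=1/4$, so that 22% die before $c_L$. Then (11) holds whenever $\pi\ge0.65$ and $\lambda(t|t)\ge20\,h_{1\cdot}(t)$, whatever the shapes of the hazards.

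## 4 Results: covariates, no delayed entry

**Theorem 3.** *Consider (6) and (8) in Design I with covariates, and fix $m\in(m^*,m_U]$. For every sufficiently small $\varepsilon$ there is $\zeta_\varepsilon>0$ such that the following holds when $|\gamma^o|\le\zeta_\varepsilon$. Assumptions 1–9 of GKBZH are satisfied. The iteration converges with probability tending to one, and $\widehat\mu$ converges in probability to $(\gamma^\dagger,\theta^\dagger)$, where $\theta^\dagger=\theta^*(m)+O(\varepsilon)$, $\gamma^\dagger_{1k}=\gamma^o_{1k}+O(\varepsilon|\gamma^o|)$ for $k=2,3$, and*

$$\gamma_{23}^\dagger=\gamma^o_{23}-m\{\theta^o-\theta^*(m)\}\gamma^o_{13}+O(\varepsilon|\gamma^o|).\tag{12}$$

Take a scalar covariate with $\gamma^o_{12}=\gamma^o_{13}=c$ and $\gamma^o_{23}=m\{\theta^o-\theta^*(m)\}c/2$, for a small $c>0$. All three coefficients are positive, yet (12) gives $\gamma^\dagger_{23}=-\gamma^o_{23}\{1+O(\varepsilon)\}$.

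A remedy is to let the baseline estimator vary with $\mu$ during the maximization, as in the pseudo-partial likelihood of Zucker (2005).

**Proposition 2.** *Under (6) in Design I, for any $\varepsilon,m>0$ and $\mu^o\in\mathcal M$, every maximizer over $\mathcal M$ of*

$$Q_n(\mu,\mu)-\sum_{jk}\int\log\widehat S_{jk}(t;\mu)\,d\bar N_{jk}(t)\tag{13}$$

*is consistent for $\mu^o$.*

## 5 Relation to the UKB analysis and the simulation study

The simulations of GKBZH use $H_{013}(c_L)=0.025$ and $\theta\le2$. Their hazards are not of the form (6). Still, $\theta^*(0.025)\approx5.8$ is well above the values they tried, which agrees with the good performance they report.

For colorectal cancer they estimate $\theta$ as 1.957 in men and 2.297 in women. The corresponding values of $m^*$ are 0.173 and 0.132, far above UK mortality before age 40. Our theorems therefore do not show that these estimates are wrong, and we have not examined the data. The examples are closer to diseases of old age, for which much mortality precedes the first diagnoses.

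## 6 Discussion

Within the family (6), the room for improving the frailty estimator is governed by $m\theta^o(1+\theta^o)$. When this product is well below one there is almost none. Near one the efficiency loss is unbounded, and well above one the estimator is inconsistent. A general consistency theorem for the iteration thus needs a stability condition in addition to an invertible Jacobian.

Theorems 1–3 require a small $\varepsilon$, for which we give no numerical bound. Proposition 1 has explicit constants but establishes only local instability of the limiting map. The mechanism depends on the marginal parametrization, and we make no claim about the clustered-data estimator of Gorfine et al. (2006). Large covariate effects and other frailty distributions remain to be studied.

# Supplementary Material

A dot denotes differentiation in $\theta$ and a prime denotes differentiation in age. For a function $f$ of $(V,W,Z)$, write $\widetilde f=f-E_*(f|W)$. In particular, $\widetilde B=B(V)-E_*\{B(V)|W\}$.

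## S1 Proof of Lemma 1

The argument adapts that of Zucker et al. (2008). Constants in this section may depend on the model, but not on $n$, $t$ or $\mu$.

*Bounds.* Since $g_1,g_2\ge1$ and $g_2$ is nondecreasing, $1\le D\le g_1(s|z)g_2(t|z)$. Hence $r\ge e^{z^T\gamma_{23}}/g_1(s|z)$, whatever $H_{023}$ is.

The probability $EY_j(t)$ is bounded away from zero at every age at which a transition from state $j$ can be observed. By the Glivenko–Cantelli theorem, so is $\mathbb P_nY_j(t)$ with probability tending to one. On that event the ordinary Breslow estimators $\widehat H_{01k}$ are bounded. The lower bound on $r$ then shows that $\widehat H_{023}$ is bounded too, and that all jumps are $O(1/n)$. On bounded sets of nondecreasing functions, $r$ is a smooth function of $\mu$ and of the numbers $H_{012}(s)$, $H_{013}(s)$, $H_{023}(s)$ and $H_{023}(t)$.

*The population equation.* The functions $H_{01k}(\cdot;\mu)$ are explicit. With $r^o$ the true value of $r$, the remaining equation is

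$$H_{023}(t)=\int_0^t\frac{h^o_{023}(u)\,du}{E_*(r/r^o\mid W=u)}.\tag{S1}$$

The integrand is bounded, and it is Lipschitz in the restriction of $H_{023}$ to $[0,u]$. Picard iteration gives a unique solution, which is $H^o_{023}$ when $\mu=\mu^o$. The linearization of (S1) is the identity plus a Volterra operator, and so is invertible on $C[0,\tau]$. The implicit function theorem gives smoothness in $\mu$. The solution and its $\mu$-derivatives are Lipschitz in $t$.

*Convergence.* The classes

$$\{Y_2(u)\,r(V,u\vee V,Z;\mu,H_0(\cdot;\mu))\}\quad\text{and}\quad\{\delta_3I(W\le t)/S_{23}(W;\mu)\}$$

are products of interval indicators and bounded functions that are Lipschitz in a finite-dimensional index. They are therefore Donsker (van der Vaart, 1998, Examples 19.7 and 19.20). The same holds for their $\mu$-derivatives and for the analogous classes for state 1. This proves the claim for $\widehat H_{01k}$.

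It also shows that the integral of (4) for $jk=23$, with $H_0(\cdot;\mu)$ in place of $\widehat H_0$ in the denominator, is uniformly within $O_p(n^{-1/2})$ of $H_{023}(t;\mu)$. Thus $e(t)=\sup_{u\le t,\mu}|\widehat H_{023}(u;\mu)-H_{023}(u;\mu)|$ satisfies

$$e(t)\le O_p(n^{-1/2})+c\int_0^te(u-)\,d\bar N_{23}(u).\tag{S2}$$

Since $\bar N_{23}(\tau)\le1$, Gronwall's inequality gives $e(\tau)=O_p(n^{-1/2})$.

Differentiating (4) in $\mu$ gives linear recursions whose coefficients are bounded in terms of lower-order derivatives. The error in each derivative satisfies (S2), with the lower-order errors added to the first term. Induction gives the claim for the derivatives.

Replacing $\widehat H_0$ by $H_0$ in $Q_n$ and its derivatives now changes them by $O_p(n^{-1/2})$. What remains is an average over a smooth parametric class, which is Donsker. ∎

The Riemann sums of GKBZH differ from the closed forms by at most a constant times the largest jump, and likewise for their $\mu$-derivatives. By the argument for (S2), they change $\widehat H_0$, $Q_n$ and these derivatives by $O_p(1/n)$. Errors of this size affect none of the results.

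## S2 Proof of Lemma 2

*A representation, valid also with covariates.* Let

$$q(\mu^+,\mu)=\frac{h_{023}(W;\mu)\,r(V,W,Z;\mu^+,H_0(\cdot;\mu))}{\lambda^o(W|V,Z)}$$

be the ratio of the fitted hazard to the true one. For absolutely continuous $H_0$, the last term of (3) is $-\int Y_2r\,dH_{023}$. At $(\mu^+,H_0(\cdot;\mu))$ its expectation is $-pE_*q$, because $N_{23}$ has intensity $Y_2\lambda^o$. Hence, up to terms free of $\mu^+$,

$$Q(\mu^+,\mu)=Q_1(\gamma^+_{12},\gamma^+_{13};\mu)+pE_*(\log q-q),\qquad E_*\{q(\mu,\mu)\mid W\}=1.\tag{S3}$$

Here $Q_1$ is the expectation of the first line of (3), and the second identity is (S1).

*Smoothness in $\varepsilon$.* Under $E_*$, the law of $(V,W,Z)$ is proportional to

$$a_2(s)b(t)G(t)I(s<t)\,ds\,dt\,dP_Z(z)$$

times a positive factor that is smooth in $(\varepsilon,m,\gamma^o)$, including at $\varepsilon=0$, uniformly in $(s,t,z)$. Without covariates this factor can be taken as $1+O(\varepsilon)$, so $E_*\widetilde B^2=v+O(\varepsilon)$.

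Write $H_{023}(\cdot;\mu)=\varepsilon K$ and divide (S1) by $\varepsilon$. The resulting equation is smooth in $(\mu,\varepsilon,m,\gamma^o)$, again including $\varepsilon=0$. By the implicit function theorem, so are $K$ and $q$. All Taylor remainders in $\varepsilon$ below therefore keep their order when differentiated in the other parameters.

*Expansion without covariates.* Here $H_{1\cdot}(s)=m+\varepsilon^2a(s)$ for $s>c_L$, so (2) gives

$$\log r(s,t;\theta^+)=-m\theta^++\varepsilon\rho(\theta^+)\left\{e^{-m\theta^+}K(s)+(1-e^{-m\theta^+})K(t)\right\}+O(\varepsilon^2).\tag{S4}$$

At $\varepsilon=0$, equation (S1) reads $K'=e^{m\theta}b$. Thus $K=e^{m\theta}B+O(\varepsilon)$ and $q(\theta^+,\theta)=e^{m(\theta-\theta^+)}+O(\varepsilon)$. By (S3), the two derivatives in (9) equal $\mp p\{m^2e^{m(\theta-\theta^+)}+O(\varepsilon)\}$, which proves (9).

Let $\psi$ be the derivative of $\log r$ in $\theta^+$ at $\theta^+=\theta$. Centring removes functions of $W$, and the derivative of $\rho e^{-m\theta}$ is $e^{-m\theta}\kappa$. So (S4) gives

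$$\widetilde\psi=\varepsilon\kappa(\theta,m)\widetilde B+O(\varepsilon^2).\tag{S5}$$

By (7) and (S4), $\log q(\theta,\theta)$ is the sum of $\varepsilon(\rho-\rho^o)B(V)$, a function of $W$, and a term $O(\varepsilon^2)$. The normalization in (S3) then gives

$$q(\theta,\theta)=1+\varepsilon(\rho-\rho^o)\widetilde B+O(\varepsilon^2).$$

Since $1-q$ has conditional mean zero,

$$U(\theta)=pE_*\{(1-q)\widetilde\psi\}=p\varepsilon^2\{v(\rho^o-\rho)\kappa+O(\varepsilon)\}.\tag{S6}$$

At $\theta^o$ we have $q=1$, so the remainder vanishes there exactly. Write it as $\theta-\theta^o$ times the average of its derivative between $\theta^o$ and $\theta$. Its quotient by $\rho^o-\rho$ is then smooth and $O(\varepsilon)$, together with its derivatives. This proves (10). ∎

## S3 Proof of Lemma 3

Everything is evaluated at $\theta^o$. Let $\widehat r$ and $\widehat\psi$ denote $r(V,t-)$ and $\psi(V,t-)$ computed from $\widehat H_0$, and put $\bar\psi_n(t)=\mathbb P_nY_2\widehat r\widehat\psi/\mathbb P_nY_2\widehat r$.

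The $\theta$-derivative of the last term of (3) is the integral of $-r\psi$ over the values of $H_{023}$ between ages $V\vee R$ and $W$. The jumps of $\widehat H_{023}$ are $O_p(1/n)$, so replacing this integral by its Riemann sum gives

$$U_n(\theta^o)=\mathbb P_n\int(\widehat\psi-\bar\psi_n)\,dN_{23}+O_p(1/n).$$

Let $M_{jk}$ be the counting-process martingales, in the filtration that reveals each subject's past at recruitment. The integrand is predictable on the risk set and converges uniformly to $\widetilde\psi$. By Lenglart's inequality, the martingale part is $\mathbb P_n\int\widetilde\psi\,dM_{23}+o_p(n^{-1/2})$.

Put $\Delta=\widehat H_0-H^o_0$, and let $L\Delta$ be the derivative of $\log r$ in the direction $\Delta$. It is a combination of $\Delta_{12}(s)$, $\Delta_{13}(s)$, $\Delta_{23}(s)$ and $\Delta_{23}(t)$, with coefficients bounded uniformly in $\varepsilon$. Because $\mathbb P_nY_2\widehat r(\widehat\psi-\bar\psi_n)=0$, the compensator part is

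$$\mathbb P_n\int Y_2(\widehat\psi-\bar\psi_n)(r^o-\widehat r)\,dH^o_{023}=-pE_*(\widetilde\psi\,L\Delta)+o_p(n^{-1/2}).$$

The Taylor remainder here is $O_p(1/n)$ by Lemma 1. Averages may be replaced by expectations because $\Delta$ has bounded variation and tends uniformly to zero (van der Vaart, 1998, Example 19.11 and Lemma 19.24).

Let $\xi_{jk}(t)=\int_0^tdM_{jk}/S_{jk}$. The same steps applied to (4) give, uniformly up to $o_p(n^{-1/2})$,

$$\Delta_{1k}=\mathbb P_n\xi_{1k},\qquad\Delta_{23}(t)=\mathbb P_n\xi_{23}(t)-\int_0^tE_*(L\Delta\mid W=u)\,dH^o_{023}(u).$$

By Gronwall's inequality, the solution operator of this linear system is bounded uniformly in $\varepsilon$. Together with (S5), this yields

$$U_n(\theta^o)=\mathbb P_n\left\{\int\widetilde\psi\,dM_{23}+\Lambda\xi\right\}+o_p(n^{-1/2}),$$

where $\Lambda$ is integration against deterministic signed measures of total variation $O(p\varepsilon)$.

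The two summands are uncorrelated, because martingales for different transitions are orthogonal and $E_*(\widetilde\psi|W)=0$. The central limit theorem gives

$$\Omega=pE_*\widetilde\psi^2+\operatorname{Var}(\Lambda\xi).$$

Since $S_{23}$ is of exact order $\varepsilon^2$ on $(c_1,\tau]$, Doob's inequality gives $E\sup_t|\xi(t)|^2\le4\sum_{jk}\int dH^o_{0jk}/S_{jk}=O(1/\varepsilon)$, the integrals being over the ages under observation. Hence $\operatorname{Var}(\Lambda\xi)=O(p^2\varepsilon)=O(p\varepsilon^4)$, and (S5) gives the stated expansion of $\Omega$.

For $s\in(c_L,c_1)$ we have $\psi(s,c_1)=-H_{1\cdot}(s)$, which is not constant in $s$. The function $\psi$ is continuous, and under $E_*$ the pair $(V,W)$ has a positive density on $(c_L,c_1)\times(c_1,\tau)$. So $pE_*\widetilde\psi^2>0$. This quantity is continuous in $m$, and is therefore bounded away from zero on $[m_L,m_U]$. ∎

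## S4 Proof of Theorem 1

*The dynamics.* By Lemma 1, with probability tending to one, $Q_n$ satisfies (9) throughout $[\theta_L,\theta_U]^2$. On this event $\Phi_n$ is single-valued, continuous and nondecreasing. The sign of $\Phi_n(\theta)-\theta$ is that of $U_n(\theta)$, unless an endpoint blocks the move. Zeros of $U_n$ are fixed points, and a nondecreasing map cannot carry a point across a fixed point. Every orbit therefore moves monotonically in the direction given by the sign of $U_n$. It converges to the first zero in that direction, or to the endpoint if there is none.

*The threshold.* Both partial derivatives of $\kappa$ are strictly negative on the compact parameter rectangle. For small $\varepsilon$ the same holds for $\kappa_\varepsilon$. Define $m_\varepsilon$ by $\kappa_\varepsilon(\theta^o,m_\varepsilon)=0$, so that $m_\varepsilon=m^*+O(\varepsilon)$. By (8) and (10), $U>0$ on $[\theta_L,\theta^{(0)}]$ for every $m$. Hence the iterates increase.

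(a) If $m<m_\varepsilon$, then $\kappa_\varepsilon>0$ on $[\theta_L,\theta^o]$. The first zero of $U$ is $\theta^o$, and it is simple. By Lemma 1, the first zero of $U_n$ is $\theta^o+O_p(n^{-1/2})$.

(b) If $m>m_\varepsilon$, then $\kappa_\varepsilon(\cdot,m)$ has a single zero $\theta^\dagger\in(\theta^{(0)},\theta^o)$, and $\theta^\dagger=\theta^*(m)+O(\varepsilon)$. So $U$ has exactly two zeros, $\theta^\dagger$ and $\theta^o$. Both are simple, and the signs of $U$ are $+,-,+$. In particular $\dot U(\theta^o)\ne0$, which gives Assumption 9. By Lemma 1, $U_n$ has the same sign pattern, with its two zeros within $O_p(n^{-1/2})$ of these. The description of the dynamics gives the remaining claims.

(c) If $m=m_\varepsilon$, then $U>0$ except at $\theta^o$. There $U=\dot U=0$ and $\ddot U=-2p\varepsilon^2v\dot\rho\dot\kappa_\varepsilon>0$. By Lemma 1, with probability tending to one, $U_n$ is strictly convex on a fixed neighbourhood of $\theta^o$ and positive outside it. Its minimum is attained at $\theta^o+O_p(n^{-1/2})$ and equals $U_n(\theta^o)+O_p(1/n)$.

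By Lemma 3, each sign of this minimum has limiting probability $1/2$. If it is positive there is no zero, and the iterates tend to $\theta_U$. If it is negative there are two zeros, and Taylor's theorem places them at

$$\theta^o\pm\{-2U_n(\theta^o)/\ddot U(\theta^o)\}^{1/2}\{1+o_p(1)\}.\qquad∎$$

## S5 Proof of Theorem 2

(a) Consider the submodel, indexed by $x$ near zero, obtained from (6) by replacing $\theta^o$ with $\theta^o+x$ and $b(t)$ with

$$b(t)\left(1+x\varepsilon\dot\rho(\theta^o)\left[B(t)-E_*\{B(V)|W=t\}\right]\right).$$

The hazards from state 1, and the life table before $c_L$, are unchanged. By (7), at $x=0$,

$$\partial_x\log\lambda=\varepsilon\dot\rho(\theta^o)\widetilde B+O(\varepsilon^2).$$

The follow-up data therefore carry Fisher information $p\varepsilon^2\{\dot\rho(\theta^o)^2v+O(\varepsilon)\}$.

In Design II, the density of the data available at recruitment depends on $x$ only through its normalizing constant and the factor $\exp(-\int_V^R\lambda)$ for prevalent cases. The logarithm of that factor has derivative $O(\varepsilon^2)$, and prevalent cases have probability $O(\varepsilon^2)$. These data add information $O(\varepsilon^6)=O(p\varepsilon^3)$.

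Since $\dot\rho=(1+\theta)^{-2}$, the total information is $\sigma_0^{-2}\{1+O(\varepsilon)\}$. The log-density has bounded derivatives in $x$, so the submodel is differentiable in quadratic mean. By the convolution theorem (van der Vaart, 1998, Theorem 8.8), the limit law of a regular estimator has variance at least the inverse information.

(b) Lemmas 1 and 3 give asymptotic normality with $\sigma^2=\Omega/\dot U(\theta^o)^2$. By (10),

$$\dot U(\theta^o)=-p\varepsilon^2v\,\dot\rho(\theta^o)\,\kappa_\varepsilon(\theta^o,m).$$

For fixed $m<m^*$ we have $\kappa(\theta^o,m)>0$, and this factor cancels to give $\sigma^2=\sigma_0^2\{1+O(\varepsilon)\}$. For fixed $\varepsilon$, $\Omega$ is bounded below, $\sigma_0^2$ is bounded above, and $|\kappa_\varepsilon(\theta^o,m)|$ is at most a constant times $m_\varepsilon-m$. This gives the inequality.

(c) In Design II, the data have the same law under $m$ as under $m_L$. The modified procedure is thus the original procedure applied to the model with $m=m_L<m^*$, and (b) applies. In Design I, the retained subjects form a Design II sample with $R=c_L$ and a binomial sample size. Neither $v$ nor the expected number of deaths after diagnosis changes, so the variance formula is the same. ∎

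## S6 Proof of Proposition 1

Equation (S1) and the representation (S3) need no lower bound on the risk sets, so they apply here. At the true value, $q=1$ maximizes $\log q-q$. No other $\theta^+$ gives $q=1$, since $r(c_L,c_L)=e^{-m\theta^+}$. The second derivative of $Q$ in $\theta^+$ is $-pE_*\psi^2<0$. Thus the true value is a fixed point, and the implicit function theorem gives

$$\dot\Phi=1+\frac{\dot U}{pE_*\psi^2},\qquad\dot U=-pE_*(\chi\psi).$$

Here $\chi$ is the total derivative of $\log q(\theta,\theta)$, and $E_*(\chi|W)=0$. It remains to show $\dot U>0$.

Write $\lambda=g_2'(t)/(\rho D)$, $\eta(s)=\theta(1+\theta)H_{1\cdot}(s)$ and $\eta_0=m\theta(1+\theta)$. Along a path in $\theta$ with $H_{1\cdot}$ fixed, put $f(t)=\theta(1+\theta)\partial_\theta\log g_2'(t)$. Then

$$\theta(1+\theta)\,\partial_\theta\log\lambda=f(t)-1-X_f(s,t),\qquad X_f=\frac{\eta(s)g_1(s)+\int_s^tf\,dg_2}{D}.$$

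Thus $X_f$ is a weighted average of $\eta(s)$ and the values of $f$ on $[s,t]$. Differentiation gives, almost everywhere,

$$D\,\partial_sX_f=g_1'(s)\{\eta(s)+1+\theta-X_f\}+g_2'(s)\{X_f-f(s)\}.\tag{S7}$$

Holding $H_{023}$ fixed gives $\psi$, and corresponds to $f_0=1+\log g_2$. Refitting it gives $\chi$, and corresponds to the solution of $f_1(t)=1+E_*(X_{f_1}|W=t)$. Consequently

$$\theta^2(1+\theta)^2\,\dot U=-pE_*\operatorname{Cov}_*(X_{f_0},X_{f_1}\mid W).\tag{S8}$$

*$X_{f_0}$ increases in $s$.* We have $g_2(\tau)=1+we^{m\theta}$, so the last condition in (11) says $f_0(\tau)\le\eta_0$. Since $f_0$ is increasing, $f_0(s)\le X_{f_0}\le\eta(s)$. Hence (S7) is strictly positive.

*$X_{f_1}$ decreases in $s$.* The first condition in (11) says $(1+\theta)g_1'\le\beta g_2'$, and the second implies $\beta,w<1$. Therefore

$$0\le\eta(s)-\eta_0=(1+\theta)\log\{g_1(s)/g_1(c_L)\}\le\beta w.$$

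The Volterra equation for $f_1-\eta_0$ has a nonnegative kernel and a forcing term at least 1. So $f_1-\eta_0\ge1$.

Let $y=\sup(X_{f_1}-\eta_0)$, which is finite and nonnegative. Then $f_1-\eta_0\le1+y$. The values of $f_1$ have total weight at most $w/(1+w)$ in $X_{f_1}$, so

$$y\le\frac{\beta w+w(1+y)}{1+w},\qquad\text{that is,}\qquad y\le\beta w+w.$$

Using $g_2'\ge g_1'$ in (S7), we obtain

$$\begin{aligned}D\,\partial_sX_{f_1}&\le g_1'(1+\theta+\beta w)+(g_2'-g_1')(\beta w+w)-g_2'\\&\le g_2'(\beta+\beta w+w-1)<0.\end{aligned}$$

Given $W$, the law of $V$ is nondegenerate. A strictly increasing and a strictly decreasing function of $V$ then have negative covariance, so (S8) is positive. ∎

## S7 Proofs of Theorem 3 and Proposition 2

*The maximization step when $\gamma^o=0$.* In this case $Z$ is independent of the other data. Take $\mu=(0,\theta)$, and let $p_{1k}=EN_{1k}(\tau)$, so that $p/p_{1k}=O(\varepsilon)$. In (S3),

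$$Q_1=\sum_{k=2,3}p_{1k}E\left(Z^T\gamma^+_{1k}-e^{Z^T\gamma^+_{1k}}\right),\qquad\log q=m\theta+Z^T\gamma^+_{23}-m\theta^+e^{Z^T\gamma^+_{13}}+O(\varepsilon).$$

Consider the Hessian of $Q/p$ in $\mu^+$. Its $(\gamma^+_{23},\theta^+)$ block is $-E_*(q\,xx^T)+O(\varepsilon)$, with $x=(Z^T,-me^{Z^T\gamma^+_{13}})^T$. The entries of $x$ are linearly independent, because $\Sigma$ is nonsingular, $EZ=0$, and the last entry is negative. This block is therefore uniformly negative definite on $\mathcal M$.

The $(\gamma^+_{12},\gamma^+_{13})$ block is at most $-c/\varepsilon$ times the identity for some $c>0$, and the cross terms are $O(1)$. So for small $\varepsilon$ the whole Hessian is negative definite on $\mathcal M$.

At $\gamma^+=0$ the gradient in $\gamma^+$ consists of multiples of $EZ=0$. It follows that $\Phi(0,\theta)=(0,\Phi_0(\theta))$, where $\Phi_0$ is the limiting map without covariates.

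*Attraction.* Differentiate the population version of (4) in $\gamma$ at $\gamma=0$. The forcing terms are multiples of $EZ$, so $\partial_\gamma H_0(\cdot;\mu)=0$. Let $\theta_0^\dagger$ be the limit in Theorem 1(b). The Jacobian of $\Phi$ at $(0,\theta_0^\dagger)$ is then $\operatorname{diag}\{0,\dot\Phi_0(\theta_0^\dagger)\}$. By (9) and $\dot U(\theta_0^\dagger)<0$, its last entry lies in $(0,1)$.

Hence $\Phi$ is a contraction of a small closed ball around $(0,\theta_0^\dagger)$ into its interior. By the argument of Section S4, the orbit of $(0,\theta^{(0)})$ enters that interior after finitely many steps.

Negative definiteness, contraction and entry into the ball all persist under small changes of the starting point and small $C^2$ changes of $Q$. A small change of $\gamma^o$ is such a change of $Q$, by Section S2. So is the passage from $Q$ to $Q_n$, by Lemma 1.

The normalized log partial likelihoods of the initial Cox fits are concave. Their limits are continuous in $\gamma^o$, and are uniquely maximized at 0 when $\gamma^o=0$. Pointwise convergence of concave functions implies convergence of such maximizers (Andersen and Gill, 1982, Appendix II). The initial estimates are therefore near 0 with probability tending to one when $\gamma^o$ is small.

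It follows that the iteration converges, and that $\widehat\mu$ tends in probability to the fixed point $(\gamma^\dagger,\theta^\dagger)$ of $\Phi$ in the ball. This point is a smooth function of $\gamma^o$.

*The bias.* Let $U_{jk}$ be the block of $U$ belonging to $\gamma_{jk}$. It vanishes at $\gamma=\gamma^o=0$ for every $\theta$. The derivative of $\gamma^\dagger$ in $\gamma^o$ is thus determined by the parts of the $U_{jk}$ that are linear in $(\gamma,\gamma^o)$.

The Cox score gives the linear part of $U_{1k}/p_{1k}$ as $\Sigma(\gamma^o_{1k}-\gamma_{1k})$. The remaining contribution has coefficients $O(p/p_{1k})=O(\varepsilon)$.

At $\varepsilon=0$ we have $U_{23}/p=E_*\{(1-q)Z\}$. Here $q$ is $r/r^o$ normalized as in (S3), and $\log r=Z^T\gamma_{23}-\theta H_{013}(c_L;\mu)e^{Z^T\gamma_{13}}$. The normalization removes terms free of $Z$. Up to coefficients $O(\varepsilon)$, the linear part of $U_{23}/p$ is therefore

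$$\Sigma\{(\gamma^o_{23}-m\theta^o\gamma^o_{13})-(\gamma_{23}-m\theta\gamma_{13})\}.$$

Setting these linear parts to zero at $\theta=\theta_0^\dagger=\theta^*(m)+O(\varepsilon)$ gives the stated formulas to first order in $\gamma^o$. Choose $\zeta_\varepsilon$ so that the second-order terms are at most $\varepsilon|\gamma^o|$ and $|\theta^\dagger-\theta^\dagger_0|\le\varepsilon$.

*Assumption 9.* When $\gamma^o=0$, the Jacobian of $U$ at $\mu^o$ is block triangular. Since $\partial_\gamma H_0=0$, its $\gamma$ block is the negative definite Hessian of $Q$ in $\gamma^+$. Its $\theta$ entry is nonzero by Section S4. Invertibility persists for small $\gamma^o$, and passes to $U_n$ by Lemma 1. This proves Theorem 3. ∎

*Proposition 2.* By Lemma 1 and its proof, (13) converges uniformly in probability to a continuous function $J$ on $\mathcal M$. We have $h_{0jk}(t;\mu)/h^o_{0jk}(t)=S_{jk}(t;\mu^o)/S_{jk}(t;\mu)$. Hence $J(\mu^o)-J(\mu)$ is the Kullback–Leibler divergence between the true law of an observation and its law under $(\mu,H_0(\cdot;\mu))$. By the identifiability shown in Section 2.3, it is positive for $\mu\ne\mu^o$. Since $\mathcal M$ is compact, every maximizer of (13) is consistent. ∎
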